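\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\HY}{\mathrm{HY}}
\newcommand{\lv}{\underline{v}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{assH}{Assumption (H)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The Efficiency Bound for Integrated Covariation\\ Under Hitting-Time Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Potiron and Mykland (2017), two continuous prices are observed asynchronously, without noise, when auxiliary processes hit boundaries. The volatility is continuous and nondegenerate but otherwise unrestricted. We find the exact local asymptotic minimax risk for the integrated covariation around every constant specification of this model. The efficient variance is what remains of the Hayashi-Yoshida (HY) error after optimal hedging, each asset being traded at its own observation times. The known bias correction is the best constant hedge. When each price triggers its own observations, that correction is efficient if and only if the prices are uncorrelated and the boundaries are symmetric. At correlation $\rho$, the largest factor by which its variance exceeds the bound is of exact order $1/(1-\rho^2)$. We construct estimators, with consistent standard errors, that come arbitrarily close to the bound and remain valid under stochastic volatility and unknown stochastic boundaries.
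\end{abstract}

\section{Introduction}
The daily covariance of two assets enters most hedging and portfolio decisions, and it is now routinely measured from tick data. Let the log-prices $X=(X^1,X^2)$ form a continuous It\^o process with spot covariance matrix $\Sigma_t$. The quantity to be measured is the \emph{integrated covariation}
$$\IC:=\langle X^1,X^2\rangle_1=\int_0^1\Sigma^{12}_t\,dt .$$
Asset $k$ is seen only at its own times $\tau^k_0<\tau^k_1<\cdots$. Writing $\Delta_iX^k:=X^k_{\tau^k_{i+1}}-X^k_{\tau^k_i}$, the estimator of Hayashi and Yoshida (2005) is
\begin{equation}\label{HY}
\HY:=\sum_{\tau^1_{i+1},\,\tau^2_{j+1}\le1}\Delta_iX^1\,\Delta_jX^2\;\mathbf 1\big\{[\tau^1_i,\tau^1_{i+1})\cap[\tau^2_j,\tau^2_{j+1})\ne\emptyset\big\}.
\end{equation}

\bigskip
In practice the times are \emph{endogenous}, since price moves cause observations. For one asset, Fukasawa (2010) and Li et al.\ (2014) showed that this creates an asymptotic bias in realized volatility. Robert and Rosenbaum (2012) estimated covariation in the model with uncertainty zones. Potiron and Mykland (2017) introduced the \emph{hitting boundary process with time process} (HBT) model, obtained a central limit theorem for (\ref{HY}) in it, and removed the asymptotic bias. These works describe particular estimators. They do not say how much information the data contain.

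\bigskip
Efficiency bounds are known under other sampling assumptions. Gobet (2001) and Cl\'ement et al.\ (2013) treat regular sampling, and Renault et al.\ (2017) treat one asset at unequally spaced random times. The closest result for two assets is due to Ogihara (2015). For a parametric diffusion observed at asynchronous times independent of the prices, he shows that the estimator of Ogihara and Yoshida (2014) is efficient. Bounds under additive noise are given by Bibinger et al.\ (2014) and Holtz (2018). These results do not apply to hitting times. There the times depend on the unknown volatility, the returns are not Gaussian given the times, and the absence of an observation is itself informative. We know of no earlier efficiency bound for covariation in this situation.

\bigskip
Our aim is to find this bound in the HBT model. The gains of any trading strategy based on the observed data can be subtracted from HY without affecting its mean. We prove that, asymptotically, no other improvement is possible. Around any constant nondegenerate specification, with the volatility only known to be continuous, the local minimax variance is the value $V^*$ of a quadratic hedging problem (Theorem \ref{main}). Feasible estimators come arbitrarily close to it (Theorem \ref{est}).

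\bigskip
This settles how far the bias-corrected HY estimator can be improved (Theorem \ref{comp}). Its rate is optimal. Its variance $AV$ satisfies $c(1-\rho^2)AV\le V^*\le AV$, where $\rho$ is the correlation of the prices and $c>0$ is an absolute constant, and the order $1-\rho^2$ is attained. When each price triggers its own observations, $AV=V^*$ holds exactly when $\rho=0$ and the boundaries are symmetric.

\bigskip
The proof avoids the likelihood of the hitting times. We displace the path between observations without changing the data, and restore the martingale property by Girsanov's theorem. A change of volatility thereby becomes a change of drift. We then show that the centered statistics orthogonal to all the resulting scores are trading gains. Compensating a displacement by a change of measure goes back to Bismut (1981), and Bibinger et al.\ (2014) also trade volatility for drift in a Gaussian model. The projection argument is the usual one of semiparametric theory (Bickel et al.\ (1993)), and the hedging criterion is that of F\"ollmer and Sondermann (1986) and Schweizer (1994).

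\bigskip
Section 2 defines the model and the hedging problem, and Section 3 gives examples of hedges. The bound is stated in Section 4 and the estimators are built in Section 5. Section 6 concludes. All proofs are in the Appendix.

\section{Definition of the model and of the hedging problem}
Each asset has a \emph{time process} $Y^k$. Either $Y^k=X^k$, and we call asset $k$ \emph{direct}, or $Y^k$ is a separate unobserved process, and we call asset $k$ \emph{latent}. This pattern is fixed throughout. Let $Z\in\R^m$, $m\in\{2,3,4\}$, list the distinct processes among $X^1,X^2,Y^1,Y^2$, prices first, and suppose that
$$dZ_t=\mu_t\,dt+\zeta_t^{1/2}\,dW_t$$
for a standard Brownian motion $W$. The upper left block of $\zeta_t$ is $\Sigma_t$. Given a known tick size $\alpha>0$ and boundaries $d^k_t(\cdot)<0<u^k_t(\cdot)$, set $\tau^k_0:=0$ and
$$\tau^k_{i+1}:=\inf\big\{t>\tau^k_i:\ Y^k_t-Y^k_{\tau^k_i}\notin[\alpha d^k_t(t-\tau^k_i),\,\alpha u^k_t(t-\tau^k_i)]\big\}.$$
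The data are the pairs $(\tau^k_i,X^k_{\tau^k_i})$ with $\tau^k_i\le1$, and $\alpha\to0$. We call $\tau^k_i$ a \emph{$k$-time} and $[\tau^k_i,\tau^k_{i+1})$ a \emph{$k$-interval}. The $k$-interval containing $t$ is written $[a^k(t),b^k(t))$.

\bigskip
Let $\HY_t$ be the sum (\ref{HY}) on $[0,t]$, computed as if both assets were also observed at $t$. Integration by parts between observations gives the representation of Hayashi and Yoshida (2011),
\begin{equation}\label{err}
\HY_t-\langle X^1,X^2\rangle_t=\int_0^tH_s\cdot dX_s,\qquad
H_t:=\big(X^2_t-X^2_{a^2(a^1(t))},\ X^1_t-X^1_{a^1(a^2(t))}\big).
\end{equation}
A \emph{hedge} is a process $\varphi=(\varphi^1,\varphi^2)$ such that $\varphi^k_t$ is a Borel function of the observations of both assets in $[0,a^k(t)]$. Its gains $\sum_k\sum_i\varphi^k_{\tau^k_i}\Delta_iX^k$ can be computed from the data. Subtracting them from HY replaces $H$ by $H-\varphi$ in (\ref{err}).

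\bigskip
Let $\Theta$ be the set of $\theta=(\zeta,d^1,u^1,d^2,u^2)$ with $\zeta$ positive definite and $d^k<0<u^k$. In the \emph{frozen model} $\theta$, the process $Z$ is a Brownian motion on $[0,\infty)$ with covariance $\zeta$, the boundaries are constant, and $\alpha=1$. In this model, with $|x|^2_\Sigma:=x^\top\Sigma x$, define
\begin{equation}\label{Vstar}
V^*(\theta):=\lim_{T\to\infty}\frac1T\,\inf_{\varphi}\ \E\int_0^T|H_t-\varphi_t|^2_\Sigma\,dt ,
\end{equation}
the infimum being over all hedges. Lemma \ref{approx} shows that the limit exists. Long-run means in the frozen model are denoted by $\m(U)=\m_\theta(U):=\lim_TT^{-1}\E\int_0^TU_t\,dt$.

\section{Examples}
\begin{example}\label{exconst}
(constant hedge) The best constant hedge is $\m(H)$, and its cost is
$$AV(\theta):=\m\big(|H-\m(H)|^2_\Sigma\big).$$
This is the bias correction. Indeed, let $\theta_t:=(\zeta_t,d^1_t(0),u^1_t(0),d^2_t(0),u^2_t(0))$. Under Assumption (H) below, Appendix \ref{pfest} shows that $\alpha^{-1}(\HY-\IC)$ has a mixed normal stable limit with conditional mean $\int_0^1\m_{\theta_t}(H)\cdot dX_t$ and conditional variance $\int_0^1AV(\theta_t)\,dt$. These are therefore the asymptotic bias and variance in Theorem 1 of Potiron and Mykland (2017). We do not use their explicit expressions.
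\end{example}

\begin{example}\label{exage}
(hedging on silence) Let both assets be direct and uncorrelated, and put $\psi_k(s):=\E[X^k_s-X^k_0\mid\tau^k_1>s]$. If the boundaries are asymmetric, a long silence suggests that the price has moved away from the nearer one. The hedge that uses this is $\varphi^1_\tau=\psi_2(\tau-a^2(\tau))$ at each $1$-time $\tau$, and symmetrically for $\varphi^2$.
\end{example}

\begin{example}\label{exliq}
(hedging with a liquid asset) Let the prices have unit variances and correlation $\rho$, and let asset 2 be observed much more often than asset 1. Then $H^1$ is almost observed, and $\rho H^1$ is a proxy for $H^2$. Both parts of (\ref{err}) can be hedged with asset 2, by taking $\varphi^1=0$ and $\varphi^2_t=2\rho H^1_{a^2(t)}$.
\end{example}

\section{Main result}
\subsection{Assumptions and Theorem}
\begin{assH}
The filtration is generated by finitely many Brownian motions. The drift $\mu$ is adapted and locally bounded. The process $\zeta$ is adapted, continuous and positive definite on $[0,1]$. The boundaries are adapted and jointly continuous in $(t,s)$, and $-d^k_t(s)$ and $u^k_t(s)$ lie between two positive constants.
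\end{assH}
This is implied by (A1)--(A4) of Potiron and Mykland (2017). For $\theta\in\Theta$ and $K>0$, let $\mathcal P_\alpha(\theta,K)$ be the set of models that satisfy (H) and have zero drift, the constant boundaries of $\theta$, and
$$\sup_{t\le1}|\zeta_t-\zeta|\le K\alpha\quad\text{a.s.}$$
For small $\alpha$, all of these models satisfy (A1)--(A4). Below, $\mathcal N$ is a standard normal variable independent of everything else.

\begin{theorem}\label{main}
Let $\theta\in\Theta$. Let $l\ge0$ be bounded, continuous, even and nondecreasing on $\R_+$, and put
$$\mathcal R_\alpha(K):=\inf_{\widehat I}\ \sup_{\Pb\in\mathcal P_\alpha(\theta,K)}\E\,l\big(\alpha^{-1}(\widehat I-\IC)\big),$$
where the infimum is over all estimators, including those that depend on $\theta$ and $K$. Then
$$\lim_{K\to\infty}\liminf_{\alpha\to0}\mathcal R_\alpha(K)=\lim_{K\to\infty}\limsup_{\alpha\to0}\mathcal R_\alpha(K)=\E\,l\big(V^*(\theta)^{1/2}\mathcal N\big).$$
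\end{theorem}

\begin{remark}
(squared error) By truncation, the lower bound extends to unbounded losses. In particular, the normalized local minimax mean squared error is at least $V^*(\theta)$.
\end{remark}

\begin{remark}
(knowledge of the boundaries) The lower bound holds with the boundaries known, whereas the estimators of Section \ref{secest} do not use them. Knowing the boundaries thus brings no asymptotic gain.
\end{remark}

\begin{remark}
(the volatility class) The least favorable volatilities oscillate, with amplitude of order $\alpha$, on the time scale of the durations. This is allowed by (A1)--(A4). Theorem \ref{main} makes no claim about smaller classes, such as volatilities known to be constant or uniformly smooth.
\end{remark}

\subsection{Comparison with the bias-corrected HY estimator}
In the frozen model, let $\rho:=\Sigma^{12}/(\Sigma^{11}\Sigma^{22})^{1/2}$ and $\bar\tau_k:=\E[(\tau^k_1)^2]/\E[\tau^k_1]$. Let $A_k$ have the stationary age density $\Pb(\tau^k_1>s)/\E[\tau^k_1]$.

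\begin{theorem}\label{comp}
(a) There are absolute constants $0<c<C$ such that, for every pattern of direct and latent assets and every $\theta\in\Theta$,
$$c\,(1-\rho^2)\,\Sigma^{11}\Sigma^{22}(\bar\tau_1+\bar\tau_2)\le V^*\le AV\le C\,\Sigma^{11}\Sigma^{22}(\bar\tau_1+\bar\tau_2).$$
(b) Let both assets be direct. Then $V^*=AV$ if and only if $\rho=0$, $d^1=-u^1$ and $d^2=-u^2$. If $\rho=0$, the hedge of Example \ref{exage} is optimal and
$$AV-V^*=\Sigma^{11}\var\psi_2(A_2)+\Sigma^{22}\var\psi_1(A_1).$$
(c) Let both assets be direct, with unit variances, correlation $\rho$, boundaries $\pm1$ for asset 1 and $\pm\delta$ for asset 2. Then
$$\lim_{\delta\to0}AV=1-\rho^2/3,\qquad\limsup_{\delta\to0}V^*\le1-\rho^2 .$$
\end{theorem}

\begin{remark}
(size of the improvement) By (a) and (c), the infimum of $V^*/AV$ over all specifications with correlation $\rho$ lies between $(c/C)(1-\rho^2)$ and $\frac32(1-\rho^2)$. In (c) with $\rho=0.9$ and $\delta$ small, more than $73\%$ of the variance left by the bias correction can be removed.
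\end{remark}

\section{Estimation of the hedge and of the variance}\label{secest}
From now on we use the \emph{fine scale}: $Z_t$ stands for $\alpha^{-1}(Z_{\alpha^2t}-Z_0)$, the horizon is $n:=\alpha^{-2}$, and $\theta(t):=\theta_{\alpha^2t}$. The quantities $\HY$ and $\IC$ keep their original meaning.

\bigskip
We first fix a dictionary of hedges. Let $L\ge1$ be an integer. The \emph{record} at an observation time $\tau\in(jL,(j+1)L]$ consists of the observation times of both assets in $(jL,\tau]$, minus $jL$, and the returns between these times. Records lie in a countable disjoint union of Euclidean spaces. A function $f$ on this space defines a \emph{rule of period $L$} for asset $k$: at each $k$-time $\tau>0$, take the position $f(\text{record})$ in asset $k$. All other positions are zero. Choose a countable set of continuous compactly supported $f$ that is uniformly dense among such functions, and enumerate the resulting rules over all $(L,k,f)$. For $p\ge0$, let $\Phi_t$ be the $2\times(2+p)$ matrix whose columns are the two constant unit hedges and the first $p$ rules. For $\beta\in\R^{2+p}$, let $\beta'$ denote its last $p$ coordinates.

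\bigskip
Although $H$ is not observed, the proxy
$$\widehat H_t:=\big(X^2_{b^2(t)}-X^2_{a^2(a^1(t))},\ X^1_{b^1(t)}-X^1_{a^1(a^2(t))}\big)$$
is, and $\E[\widehat H_t\mid\F_t]=H_t$ when there is no drift. We regress $\widehat H$ on $\Phi$ over the windows $I_j:=[(j-1)\lambda,j\lambda)$, where $\lambda:=\lfloor1/\alpha\rfloor$. Let $\widehat\Sigma_j$ consist of the realized variances and the HY sum of the returns inside $I_j$, divided by $\lambda$. Let $\widehat\beta_j$ minimize
\begin{equation}\label{crit}
\frac1\lambda\int_{I_j}|\widehat H_t-\Phi_t\beta|^2_{\widehat\Sigma_j}\,dt+\frac{|\beta'|^2}{p+1}.
\end{equation}
Call $j$ \emph{exceptional}, and set $\widehat\beta_j:=0$, if $j\le0$, if $\widehat\Sigma_j$ is not positive definite, or if some asset is unobserved in $I_{j+1}$. Then $\widehat\beta_j$ is known at the end of $I_{j+1}$. So we obtain a hedge by setting $\widehat\varphi^k_t:=(\Phi_t\widehat\beta_{j-2})^k$ when $a^k(t)\in I_j$. The \emph{hedged HY estimator} is
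$$\widehat I_p:=\HY-\alpha^2\sum_{k=1,2}\ \sum_{\tau^k_{i+1}\le n}\widehat\varphi^k_{\tau^k_i}\,\Delta_iX^k .$$
With $r^k_t:=b^k(t)-t$, its variance estimator is
$$\widehat V_p:=\frac1n\sum_j\int_{I_j}\Big(|\widehat H_t-\Phi_t\widehat\beta_j|^2_{\widehat\Sigma_j}-\widehat\Sigma^{11}_j\widehat\Sigma^{22}_j(r^1_t+r^2_t)-2(\widehat\Sigma^{12}_j)^2(r^1_t\wedge r^2_t)\Big)dt,$$
summed over the non-exceptional $j$ with $(j+1)\lambda\le n$. Finally, let $\beta(\theta)$ minimize $\m_\theta(|H-\Phi\beta|^2_\Sigma)+|\beta'|^2/(p+1)$, and put $V_p(\theta):=\m_\theta(|H-\Phi\beta(\theta)|^2_\Sigma)$.

\begin{theorem}\label{est}
For every $\theta\in\Theta$ we have $V^*\le V_p\le V_0=AV$, and $V_p\to V^*$ as $p\to\infty$. For fixed $p$, under (H) and as $\alpha\to0$,
$$\alpha^{-1}(\widehat I_p-\IC)\to\Big(\int_0^1V_p(\theta_t)\,dt\Big)^{1/2}\mathcal N\ \text{ stably in law},\qquad\widehat V_p\overset{\Pb}{\to}\int_0^1V_p(\theta_t)\,dt .$$
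In particular $(\widehat I_p-\IC)/(\alpha\widehat V_p^{1/2})\to\mathcal N$ in law. Moreover, $\alpha^{-1}(\widehat I_p-\IC)\to V_p(\theta)^{1/2}\mathcal N$ in law along every sequence of models in $\mathcal P_\alpha(\theta,K)$.
\end{theorem}

\section{Conclusion}
In the HBT model with unrestricted continuous volatility, efficient estimation of covariation reduces to hedging the HY error. The bias correction uses only the long-run mean of the integrand $H$. Under asynchronous sampling the recent data can also predict $H$, and this accounts for the whole gap to the efficiency bound.

\bigskip
We approach the bound with dictionaries of fixed size and do not give a data-driven choice of $p$. That choice, and the bound under stronger smoothness of the volatility, are left open.

\section{Appendix}
\subsection{Definition of some quantities in the frozen model}
Let $D:=(d^1,u^1)\times(d^2,u^2)$. For $z\in D$, the law $\Pb_z$ is the frozen model with $Z_0=0$, except that $\tau^k_1$ is the exit time of $z^k+Y^k$ from $(d^k,u^k)$. Time $0$ still counts as an observation time of both assets. Thus $\Pb_0$ is the frozen model itself. Put
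$$S^k_t:=Y^k_t-Y^k_{a^k(t)}+z^k\mathbf 1\{a^k(t)=0\}.$$
Let $\Xi^{(k)}_t:=S^k_t$ if asset $k$ is direct and $\Xi^{(k)}_t:=(S^k_t,X^k_t-X^k_{a^k(t)})$ if it is latent. Both $S\in D$ and $\Xi=(\Xi^{(1)},\Xi^{(2)})\in E:=D\times\R^{m-2}$ are strong Markov processes. Between observations $d\Xi=dZ$, up to the order of coordinates. At a $k$-time, $\Xi^{(k)}$ is reset to $0$. The prices of the latent assets equal $BY$, for a constant matrix $B$, plus a nondegenerate Brownian motion independent of $Y$. Define
$$v_T(z):=\inf_\varphi\E_z\int_0^T|H-\varphi|^2_\Sigma\,dt,\qquad\lv_T:=\inf_{z\in D}v_T(z).$$
The constants $c,C>0$ may change from line to line. We use three classical facts.
\begin{itemize}
\item[(F1)] The transition density $p_t(z,y)$ of $Y$ killed outside $D$ is continuous and positive. There is a bounded, continuous, positive function $e$ on $D$ with $C_t^{-1}e(z)e(y)\le p_t(z,y)\le C_te(z)e(y)$ for each $t>0$. This is intrinsic ultracontractivity of bounded Lipschitz domains (Davies and Simon (1984), Ba\~nuelos (1991)).
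\item[(F2)] From any interior point, the joint law of the exit time and exit position of $Y$ from $D$ is equivalent to Lebesgue measure on $(0,\infty)\times\partial D$. Indeed, the corners are polar, and the density on the sides is positive by Hopf's lemma. The same then holds for $\Xi$ and $E$.
\item[(F3)] An increasing limit of solutions of $\partial_tu+\frac12\tr(\zeta\nabla^2u)=0$ on an open set is a smooth solution if it is finite on a dense subset (Doob (1984)).
\end{itemize}

\subsection{Preliminary lemmas}
Let $\mathcal K\subset\Theta$ be compact. Models are extended beyond their horizon by freezing the coefficients.

\begin{lemma}\label{mom}
(a) Consider $\Pb_z$ with $\theta\in\mathcal K$, or any driftless model on the fine scale whose covariance and boundary values stay in $\mathcal K$. Then $\Pb(b^k(t)>t+r\mid\F_t)\le Ce^{-cr}$. All moments of $t-a^l(a^k(t))$, $r^k_t$, $H_t$ and $\widehat H_t$ are bounded by constants depending only on $\mathcal K$ and the order.

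(b) There is a compact rectangle $D_0\subset D$ such that $\Pb_z(S_2\in\cdot)\ge c\,\mathrm{Leb}(\cdot\cap D_0)$ for all $z$. Hence $S$ converges in total variation to an invariant law $\pi$, exponentially fast and uniformly in $z$ and $\theta\in\mathcal K$.
\end{lemma}

\begin{proof}
(a) If $b^k(t)>t+r$, the martingale $Y^k$ stays in a bounded interval while its quadratic variation grows by at least $cr$. A time change gives the tail bound. If $t-a^l(a^k(t))>2r$, then $(t-r,t]$ contains no $k$-time or $(t-2r,t-r]$ contains no $l$-time. The moment bounds follow from this and the Burkholder-Davis-Gundy (BDG) inequality.

(b) Let $D_0:=\{y:\dist(y,\partial D)\ge\delta\}\cap D$. The Green function of an interval is bounded, so in each $k$-interval $S^k$ spends an expected time at most $C\delta$ within $\delta$ of its boundaries. The expected number of $k$-intervals starting in $[0,1]$ is bounded. So for small $\delta$, $S$ visits $D_0$ before time $1$ with probability at least $1/2$. Conclude by the strong Markov property, since $p_t(z,y)\ge c$ for $t\in[1,2]$ and $z,y\in D_0$. The last claim is Doeblin's theorem.
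\end{proof}

\begin{lemma}\label{lln}
Fix $p$. Let $U_t$ be a continuous function, of polynomial growth, of $(H_t,\widehat H_t,\Phi_t,r^1_t,r^2_t)$.

(a) The mean $\m_\theta(U)$ exists and is continuous in $\theta$. For $T\ge1$, $\theta\in\mathcal K$ and all $z$,
$$\E_z\Big|\frac1T\int_0^TU_t\,dt-\m_\theta(U)\Big|\le CT^{-1/2}.$$
(b) Consider either one driftless model satisfying (H) with coefficients in $\mathcal K$, or a sequence of models in $\mathcal P_\alpha(\theta,K)$. Then, as $\alpha\to0$,
$$\max_{j\le n/\lambda}\E\Big|\frac1\lambda\int_{I_j}U_t\,dt-\m_{\theta(j\lambda)}(U)\Big|\to0 .$$
\end{lemma}

\begin{proof}
(a) Let $L$ be a common multiple of the periods of the $p$ rules, and let $U_{(j)}:=\int_{jL}^{(j+1)L}U_t\,dt$. For $2\le r\le j$, recompute $U_{(j)}$ after restarting the model at time $(j-r)L$ and capping $b^k$ at $(j+r)L$. The result is a fixed function of $S_{(j-r)L}$ and of the increments of $Z$ on $[(j-r)L,(j+r)L]$. By Lemma \ref{mom}(a), it has bounded moments and differs from $U_{(j)}$ with probability at most $Ce^{-cr}$. With Lemma \ref{mom}(b), this shows that $\E_zU_{(j)}$ converges exponentially fast to a limit free of $z$, and that the covariances of the $U_{(j)}$ decay exponentially. The inequality follows.

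A Brownian motion crosses a level immediately after hitting it. So at almost every Brownian path, the successive observation times are continuous functions of the path, the initial state and the boundaries, for locally uniform convergence. Almost surely, no positive observation time is an integer or is shared by the two assets. As the rules are continuous, $\int_0^TU_t\,dt$ has the same continuity property. Hence $\m_\theta(U)$ is a uniform limit on $\mathcal K$ of continuous functions of $\theta$.

(b) Fix a multiple $T$ of $L$, and take any multiples $t_\alpha\le n$ of $L$. Along a subsequence, $(\theta(t_\alpha),S_{t_\alpha})$ converges in law. It is independent of the increments of $W$ after $t_\alpha$. On bounded time intervals after $t_\alpha$, the increments of $Z$ differ by $o_p(1)$ from those of $\zeta(t_\alpha)^{1/2}W$, and the boundaries differ by $o_p(1)$ from those of $\theta(t_\alpha)$. So the observations after $t_\alpha$ converge in law, jointly with the path, to those of a mixture of laws $\Pb_z$. If a coordinate of the limiting state lies on its boundary, it is reset to $0$ at once.

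The past before $t_\alpha$, and such an immediate reset, affect $U$ only on an initial stretch whose length has bounded moments. By (a), the continuity property and uniform integrability,
$$\limsup_{\alpha\to0}\E\Big|\frac1T\int_{t_\alpha}^{t_\alpha+T}U_t\,dt-\m_{\theta(t_\alpha)}(U)\Big|\le CT^{-1/2}.$$
Since $t_\alpha$ was arbitrary, this is uniform in the starting time. Cut $I_j$ into such blocks, use that the oscillation of $\theta(\cdot)$ over a window tends to zero uniformly in probability, and let $T\to\infty$.
\end{proof}

\begin{lemma}\label{restart}
For any hedge $\varphi$ and $0\le s\le T$,
$$\E_z\Big[\int_s^T|H-\varphi|^2_\Sigma\,dt\,\Big|\,\F_s\Big]\ge v_{T-s}(S_s)\ge\lv_{T-s}.$$
\end{lemma}

\begin{proof}
Let $\widetilde H$ be the integrand (\ref{err}) of the model restarted at $s$. For $t\ge s$,
$$H^1_t-\widetilde H^1_t=X^2_{a^2(a^1(t))\vee s}-X^2_{a^2(a^1(t))}.$$
This is constant on $1$-intervals, and is determined by $\F_s$ and the observations up to $a^1(t)$. The same holds for the second coordinate. So, given $\F_s$, the process $\varphi-(H-\widetilde H)$ is a hedge in the restarted model, whose law is $\Pb_{S_s}$.
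\end{proof}

The next lemma shows that knowing the hidden initial state has no long-run value. This is what makes the upper and lower bounds meet.

\begin{lemma}\label{approx}
Let $V$ be the infimum of $\m(|H-\varphi|^2_\Sigma)$ over finite linear combinations $\varphi$ of constant hedges and dictionary rules. Then $\lim_T\lv_T/T=\lim_Tv_T(0)/T=V$. In particular, (\ref{Vstar}) exists and equals $V$.
\end{lemma}

\begin{proof}
Clearly $\lv_T\le v_T(0)$ and $\limsup v_T(0)/T\le V$. It remains to prove $V\le v:=\liminf\lv_T/T$. Let $T\to\infty$ along a sequence with $\lv_{T+2}/T\to v$. Note that $\lv_{T-s}\ge vT-o(T)$ for each fixed $s\ge0$.

\medskip
\emph{First step: a good hedge from an interior state.} Apply Lemma \ref{restart} with $s=2$ to a hedge of cost at most $\lv_{T+2}+1$ on $[0,T+2]$. By Lemma \ref{mom}(b),
$$\lv_{T+2}+1\ge\lv_T+c\,\big(\inf\nolimits_{D_0}v_T-\lv_T\big).$$
So there are $z_T\in D_0$ and a hedge $\varphi$ whose cost on $[0,T]$ under $\Pb_{z_T}$ is at most $vT+o(T)$.

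We modify $\varphi$ at both ends. By Lemma \ref{restart}, its cost on $[0,1]$ is $o(T)$. With probability at least $c$ there is no observation in $(0,1]$, so the deterministic initial position satisfies $|\varphi_0|^2=o(T)$. Next, $\E\int_0^T|\varphi|^2dt=O(T)$, and for $i\ge1$ the duration $\tau^k_{i+1}-\tau^k_i$ is independent of $\F_{\tau^k_i}$ with a fixed law. Hence $\sum_{i\ge1}\E[(\varphi^k_{\tau^k_i})^2;\tau^k_i\le T-1]=O(T)$. It follows that
$$\sum_k\sum_{i\ge1}\E\big[(\varphi^k_{\tau^k_i})^2(\tau^k_{i+1}-T')^+;\ \tau^k_i\le T'\big]$$
has integral $O(T)$ over $T'\in[T-1-\sqrt T,T-1]$. Choose $T'$ in this range at which it is $O(\sqrt T)$. Replace by zero all positions opened at time $0$ or after $T'$. By the triangle inequality in $L^2$, the modified hedge satisfies
\begin{equation}\label{good}
\E_{z_T}\Big[\int_0^T|H-\varphi|^2_\Sigma\,dt+\int_T^\infty|\varphi|^2_\Sigma\,dt\Big]\le vT+o(T).
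\end{equation}

\medskip
\emph{Second step: the same hedge is good from most states.} Fix $q\ge1$. Let $x_T(\xi)$ be the conditional mean of
$$\int_q^T|H-\varphi|^2_\Sigma\,dt-\lv_{T-q}+\int_T^\infty|\varphi|^2_\Sigma\,dt,$$
given that there is no observation in $(0,q]$ and that $\Xi_q=\xi$. By Lemma \ref{restart}, $x_T$ is at least the conditional mean of the last integral, and in particular nonnegative. Let $f_q$ be the density of $\Xi_q$ on the event of no observation in $(0,q]$. Using Lemma \ref{restart} also on the complementary event, (\ref{good}) gives $\lv_{T-q}\le vT+o(T)$ and
\begin{equation}\label{excess}
\int_Ex_T(\xi)f_q(\xi)\,d\xi=o(T).
\end{equation}
Write $\xi=(y,x)\in D\times\R^{m-2}$. Then $f_q$ is $p_q(z_T,y)$ times a Gaussian density in $x-B(y-z_T)$. By (F1), $f_q(y,x)\ge c_q\,e(y)\exp(-C|x|^2/q)$, where $c_q$ does not depend on $T$, and $C$ depends on neither $T$ nor $q$.

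\medskip
\emph{Third step: an observable restart.} Start from any state. For $t\in\{4,8,\dots\}$, let $\Omega_t$ be the event that both assets are observed in $(t-2,t-1]$ and neither is observed in $(t-1,t]$. By Lemma \ref{mom}(b) and (F2), $\Pb(\Omega_t\mid\F_{t-4})\ge c$.

On $\Omega_t$, the $x$-part $x'$ of $\Xi_{t-1}$ is bounded by a multiple of the oscillation of $X$ on $[t-2,t-1]$, which has Gaussian tails. Given $\F_{t-1}$, the density of $\Xi_t$ on $\Omega_t$ is at most $Ce(y)\exp(-c|x-x'|^2)$, by (F1). Given $\F_{t-4}$, it is therefore at most $Ce(y)\exp(-c|x|^2)$. Let $\nu$ be the first $t$ at which $\Omega_t$ occurs. Then $\nu$ has geometric tails. Fixing $q$ large enough, $\Xi_\nu$ has density at most $Cf_q$, uniformly in $T$ and the initial state. By (\ref{excess}), $\E\,x_T(\Xi_\nu)=o(T)$.

Let $L:=\lceil T+\sqrt T\rceil$ and trade as follows on $(0,L]$. If $\nu>\sqrt T$, do nothing. Otherwise follow $\varphi$ from time $\nu$, pretending that the clock shows $q$ and that nothing has been observed so far. For a direct asset $k$, the first return passed to $\varphi$ is reduced by $z^k_T$. All positions are functions of the record. Given $\F_\nu$, the pretended history has the conditional law used to define $x_T(\Xi_\nu)$.

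The true and pretended integrands $H$ agree once $a^2(a^1(t))$ and $a^1(a^2(t))$ exceed $\nu$. By Lemma \ref{mom}(a) and the tails of $\nu$, their difference is $O(1)$ in $L^2(dt\otimes\Pb)$. So the cost on $[\nu,\nu+T-q]$ is at most $vT+o(T)$. The rest of the block, and the event $\nu>\sqrt T$, contribute $o(T)$ to $\E\int|H|^2dt$. Positions still held after $\nu+T-q$ contribute at most $\E\,x_T(\Xi_\nu)=o(T)$ to $\E\int|\varphi|^2_\Sigma\,dt$.

Repeat this on every block $(jL,(j+1)L]$. Positions in one asset that are opened in different blocks are held at disjoint times. We obtain a sum of two Borel rules of period $L$ whose long-run cost under $\Pb_\pi$ is at most $v+o(1)$.

\medskip
\emph{Fourth step: approximation.} Under $\Pb_\pi$, the long-run mean square of the rule $(L,k,f)$ is at most
$$L^{-1}\,\E_0[\tau^k_1]\ \E_\pi\sum_{0<\tau^k_i\le L}f(\text{record at }\tau^k_i)^2 .$$
This is the squared $L^2$ norm of $f$ for a finite Borel measure, and it is finite for the two rules just built. The dictionary functions are dense in this $L^2$ space. Their long-run costs are the same under $\Pb_\pi$ and $\Pb_0$, by Lemma \ref{lln}(a). Hence $V\le v$.
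\end{proof}

\subsection{Proof of Theorem \ref{main}}
The upper bound follows from Theorem \ref{est}, proved in Appendix \ref{pfest}. Convergence along every sequence of models gives $\limsup_\alpha\mathcal R_\alpha(K)\le\E\,l(V_p^{1/2}\mathcal N)$ for all $K$ and $p$, and $V_p\to V^*$.

\bigskip
For the lower bound, fix an integer $T\ge2$ and consider first one block $[0,T]$. Let $\mathcal O$ be generated by the initial state $z$, the observations in $(0,T]$, and $\Xi_T$. By (\ref{err}), $M:=\int_0^TH\cdot dX=\HY_T-\Sigma^{12}T$ is $\mathcal O$-measurable.

Put $b(s):=b^1(s)\wedge b^2(s)$. A \emph{displacement} is a finite sum of processes
\begin{equation}\label{elem}
R_t=\eta\,\kappa(t)\,\chi(Z_t-Z_s)\,\mathbf 1\{s<t<b(s)\}.
\end{equation}
Here $s\in(0,T)$, $\kappa\in C^\infty_c((s,T))$, and $\chi:\R^m\to\R^m$ is smooth and supported in a ball of radius $\delta>0$ around $0$. The factor $\eta$ is a bounded Borel function of $z$ and the path up to $s$, and vanishes unless $\dist(S_s,\partial D)>2\delta$.

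A displacement vanishes at observation times and whenever $S$ is within some fixed distance of $\partial D$. In particular, (\ref{elem}) vanishes just before $b(s)$. By It\^o's formula, $dR=G\,dZ+g\,dt$, where $R$, $G$ and $g$ are bounded, $G$ is continuous, and all three vanish near $0$ and $T$. Define the score
$$\ell_R:=-\int_0^Tg_t^\top\zeta^{-1}dZ_t .$$

\begin{lemma}\label{invisible}
Let $R$ be a displacement. For small $|\varepsilon|$ and all $z$, there is a law $\mathbb Q^\varepsilon_z$ under which $Z^\varepsilon:=Z+\varepsilon R$ is a martingale with spot covariance $\zeta^\varepsilon_t=(I+\varepsilon G_t)\zeta(I+\varepsilon G_t)^\top$. The paths $Z^\varepsilon$ and $Z$ generate the same observations and the same terminal state. Moreover,
$$\frac{d\mathbb Q^\varepsilon_z}{d\Pb_z}=1+\varepsilon\ell_R+\varepsilon^2\varrho_\varepsilon,\qquad\E_z[M\ell_R]=\E_z\int_0^T(G_t\zeta+\zeta G_t^\top)^{12}\,dt,$$
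where $\ell_R$ and $\varrho_\varepsilon$ are centered and bounded in $L^4$, uniformly in $z$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Use Girsanov's theorem to give $Z$ the bounded drift $-\varepsilon(I+\varepsilon G)^{-1}g$. Then $dZ^\varepsilon=(I+\varepsilon G)\,dZ+\varepsilon g\,dt$ has no drift. Expanding the stochastic exponential gives the formula for the density. Since $R$ is bounded and vanishes near $\partial D$, a small $\varepsilon R$ neither creates nor removes an exit. Since $R$ vanishes at observation times and at $T$, the values seen there are unchanged.

Let $R^X$ and $g^X$ be the price coordinates of $R$ and $g$. The product $H\cdot R^X$ is continuous, because $H$ jumps only when $R=0$, and it vanishes at $0$ and $T$. Between observations, $dH=(dX^2,dX^1)$. So It\^o's formula gives
$$0=\E_z\int_0^TH\cdot g^X\,dt+\E_z\int_0^T(G\zeta+\zeta G^\top)^{12}\,dt .$$
The first term equals $-\E_z[M\ell_R]$.
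\end{proof}

\begin{lemma}\label{structure}
Let $F\in L^2(\mathcal O,\Pb_\pi)$ satisfy $\E[F\mid z]=0$, and $\E_\pi[F\ell_R]=0$ for all displacements $R$. Then $F=\int_0^T\varphi\cdot dX$ for a hedge $\varphi$, which may depend on $z$.
\end{lemma}

\begin{proof}
\emph{First step: the heat equation.} Let $0=T_0<T_1<\cdots$ be the observation times of the two assets together. Let $\mathcal D_j$ consist of $z$ and the observations up to $T_j$. For a fixed value of $\mathcal D_j$ and $(t,\xi)\in(T_j,T)\times E$, let $u_j(t,\xi)$ be the mean of $F$ when $\mathcal D_j$ is continued by the process $\Xi$ started from $\xi$ at time $t$. By the Markov property, the continuous martingale $F_t:=\E[F\mid\F_t]$ equals $u_j(t,\Xi_t)$ on $\{T_j<t<T_{j+1}\wedge T\}$.

For bounded $F$, the function $u_j$ has the space-time mean value property, so it solves the equation in (F3). In general, apply this to truncations of $F^+$ and $F^-$. Given $\F_{T_j}$, the variable $\Xi_t$ has an everywhere positive density on the event $\{t<T_{j+1}\}$. So for almost every $\mathcal D_j$ the two increasing limits are finite on a dense set. By (F3), $u_j$ is a smooth solution, and $dF_t=\nabla u_j(t,\Xi_t)\cdot dZ_t$ between $T_j$ and $T_{j+1}\wedge T$.

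\medskip
\emph{Second step: $u_j$ is affine.} Take $R$ as in (\ref{elem}), with $\kappa$ supported in $(s,s')$ and $s'<T$. Write $u$ for the function $u_j$ in force at time $s$. Let $\eta$ vanish unless the spatial derivatives of $u$ up to order three are bounded by a given constant on $[s,s']\times\{|\xi-\Xi_s|\le\delta\}$. This is an $\F_s$-measurable restriction.

The process $\nabla u(t,\Xi_t)\cdot R_t$ vanishes at $s$ and just before $b(s)\wedge s'$, and $\nabla u$ solves the heat equation. Hence It\^o's formula gives
\begin{align*}
0=\E[F\ell_R]&=-\E\int_s^{b(s)\wedge s'}\nabla u(t,\Xi_t)\cdot g_t\,dt\\
&=\E\int_s^{b(s)\wedge s'}\eta\,\kappa(t)\tr\big(\nabla^2u(t,\Xi_t)\,\zeta\,\nabla\chi(Z_t-Z_s)^\top\big)\,dt .
\end{align*}
Let $\kappa$ tend to a unit mass at $s$. Dominated convergence gives
$$\E\big[\eta\tr\big(\nabla^2u(s,\Xi_s)\,\zeta\,\nabla\chi(0)^\top\big)\big]=0 .$$
The matrix $\nabla\chi(0)$ is arbitrary, and the restrictions on $\eta$ disappear as $\delta\to0$ and the constant grows. Thus $\nabla^2u(s,\Xi_s)=0$ a.s., for each rational $s$. By positivity of the density and continuity, $\nabla^2u_j\equiv0$, and then $\partial_tu_j\equiv0$. So $u_j(t,\xi)=c_j+\Gamma_j\cdot\xi$, where $c_j$ and $\Gamma_j$ are functions of $\mathcal D_j$.

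\medskip
\emph{Third step: the slopes form a hedge.} Suppose that $T_{j+1}<T$ is a $k$-time, and let $l$ be the other asset. Continuity of $F_t$ at $T_{j+1}$ reads
$$\Gamma^{(k)}_j\cdot\Xi^{(k)}_{T_{j+1}-}+\big(\Gamma^{(l)}_j-\Gamma^{(l)}_{j+1}\big)\cdot\Xi^{(l)}_{T_{j+1}}=c_{j+1}-c_j .$$
Condition on $\F_{T_j}$ and $\mathcal D_{j+1}$. This fixes all the coefficients and the return of $X^k$. By (F2), $\Xi^{(l)}_{T_{j+1}}$ still has a density, even given the side on which $S^k$ exits. Hence $\Gamma^{(l)}_{j+1}=\Gamma^{(l)}_j$.

If asset $k$ is latent, both sides still have positive probability, so the coefficient of $S^k$ in $\Gamma_j$ is zero on this event. That coefficient is $\F_{T_j}$-measurable, and the event has positive conditional probability whenever $T_j<T$. So the coefficient is zero a.s.\ on $\{T_j<T\}$.

Thus $F$ is an integral against $X$ alone. The coefficient of $X^l$ changes only at $l$-times, and is then a function of $z$ and the observations so far.
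\end{proof}

Put $\bar\ell_R:=\E[\ell_R\mid\mathcal O]$, $J_R:=\E_\pi[\bar\ell_R^2]$ and $\gamma_R:=\E_\pi[M\bar\ell_R]=\E_\pi[M\ell_R]$. Let $M^*$ be the projection of $M$ on the closure in $L^2(\Pb_\pi)$ of the linear space $\{\bar\ell_R\}$. Lemma \ref{structure} applies to $F=M-M^*$. Hence $M^*=\int_0^T(H-\varphi)\cdot dX$ for a hedge $\varphi$, and
\begin{equation}\label{dual}
\sup_{R:\,J_R>0}\frac{\gamma_R^2}{J_R}=\E_\pi[(M^*)^2]\ge\lv_T .
\end{equation}

\bigskip
Fix $R$ with $J_R>0$, and $h\in\R$. Apply Lemma \ref{invisible} with $\varepsilon=h\alpha$ on each of the $\lfloor n/T\rfloor$ blocks $[jT,(j+1)T]$, with initial state $S_{jT}$, and leave the last incomplete block unchanged. The resulting process $Z^\varepsilon$ has no drift. Its spot covariance is continuous and within $C|h|\alpha$ of $\zeta$. The filtration is generated by the Girsanov Brownian motion. Indeed, $Z$ is recovered from it by solving an equation whose drift is Lipschitz in $Z_t$ between successive observation times and times $s$ of (\ref{elem}). On the original scale, this model therefore belongs to $\mathcal P_\alpha(\theta,K)$ whenever $K\ge C|h|$.

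Give the statistician the $\sigma$-fields $\mathcal O$ of all blocks, together with the observations in the incomplete block. This contains the actual data. By the Markov property, the likelihood ratio against $h=0$ is
$$\prod_j\big(1+h\alpha\,\bar\ell_j+h^2\alpha^2\bar\varrho_j\big),$$
where $\bar\ell_j$ and $\bar\varrho_j$ are the conditional expectations of $\ell_R$ and $\varrho_\varepsilon$ in block $j$. Both are martingale differences bounded in $L^4$, so $\alpha^2\sum_j\bar\varrho_j\to0$ in probability. The log-likelihood ratio is thus
$$h\alpha\sum_j\bar\ell_j-\frac{h^2\alpha^2}2\sum_j\bar\ell_j^2+o_p(1).$$
By Lemma \ref{mom}(b), $\alpha^2\sum_j\bar\ell_j^2\to J_R/T$ in probability. By the martingale central limit theorem, the family is locally asymptotically normal with information $J_R/T$.

By Lemmas \ref{invisible} and \ref{mom}(b), the estimand satisfies
$$\alpha^{-1}(\IC-\Sigma^{12})=\frac hn\int_0^n(G_t\zeta+\zeta G_t^\top)^{12}\,dt+O(\alpha)\to\frac{h\gamma_R}T$$
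in probability under $\Pb_0$, and by contiguity under the perturbed law. As $l$ is uniformly continuous, we may replace the estimand by this limit.

The H\'ajek-Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states the following for a locally asymptotically normal family with information $i$. For any estimators of $\gamma h$, the supremum over finite sets of $h$ of the lower limit of the maximal risk is at least $\E\,l(\gamma i^{-1/2}\mathcal N)$. Hence
$$\lim_{K\to\infty}\liminf_{\alpha\to0}\mathcal R_\alpha(K)\ge\E\,l\Big(\big(\gamma_R^2/(TJ_R)\big)^{1/2}\mathcal N\Big).$$
Take the supremum over $R$ using (\ref{dual}), and let $T\to\infty$ using Lemma \ref{approx}. \qed

\subsection{Proof of Theorem \ref{est}}\label{pfest}
The criterion defining $\beta(\theta)$ is a strictly convex quadratic. By Lemma \ref{lln}(a), its coefficients, and hence $\beta(\theta)$, are continuous in $\theta$. The constant hedges are not penalized, so
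\begin{equation}\label{normal}
\m_\theta\big(H-\Phi\beta(\theta)\big)=0 .
\end{equation}
Comparison with the best constant hedge gives $V_p\le V_0=AV$. Lemma \ref{approx} gives $V_p\ge V^*$. It also gives $V_p\to V^*$, since the penalty of any fixed combination tends to zero.

\bigskip
Stable convergence and convergence in probability are preserved by localization and by equivalent changes of measure. Under (H) we may therefore assume that $\mu=0$ and that the coefficients stay in a compact set. What follows applies to both cases of Lemma \ref{lln}(b).

By (\ref{err}), its analogue for realized variance, Lemma \ref{mom}(a) and BDG,
$$\E\Big|\widehat\Sigma_j-\frac1\lambda\int_{I_j}\Sigma(t)\,dt\Big|^4\le C\lambda^{-2}.$$
There are $O(\lambda)$ windows, so $\max_j|\widehat\Sigma_j-\Sigma(j\lambda)|\to0$ in probability. Hence, on an event $\Omega'$ of probability tending to one, every window contains observations of both assets and all $\widehat\Sigma_j$ lie in a fixed compact set of positive definite matrices.

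On $\Omega'$, the criterion (\ref{crit}) is uniformly strictly convex, because $\Phi$ is bounded. Comparison with $\beta=0$ gives $|\widehat\beta_j|^2\le C\lambda^{-1}\int_{I_j}|\widehat H|^2dt$, which has bounded moments. Since $\E[\widehat H_t\mid\F_t]=H_t$, we have $\m(\Phi^\top\Sigma\widehat H)=\m(\Phi^\top\Sigma H)$. Lemma \ref{lln}(b), applied to the coefficients of (\ref{crit}), now gives $\max_j\E[|\widehat\beta_j-\beta(\theta(j\lambda))|^2;\Omega']\to0$. Consequently
$$\frac1n\int_0^n\big|\widehat\varphi_t-\Phi_t\beta(\theta(t))\big|^2dt\overset{\Pb}{\to}0 .$$

The returns that are incomplete at time $n$ contribute $O_p(\alpha)$ to the normalized error. By (\ref{err}) and Lenglart's inequality,
$$\alpha^{-1}(\widehat I_p-\IC)=N_1+o_p(1),\qquad N_s:=\alpha\int_0^{ns}\big(H_t-\Phi_t\beta(\theta(t))\big)\cdot dX_t .$$
By Lemma \ref{lln}(b), $\langle N\rangle_s-\int_0^sV_p(\theta_t)\,dt\to0$ in probability. For sequences in $\mathcal P_\alpha(\theta,K)$ the limit of $\langle N\rangle_1$ is the constant $V_p(\theta)$, and the martingale central limit theorem applies.

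For a fixed model, Lemma \ref{lln}(b) and (\ref{normal}) show that the bracket of $N$ with the original process $Z$ tends to zero. Its bracket with any martingale orthogonal to $Z$ is zero. These conditions give stable convergence of a sequence of continuous martingales to a centered mixed normal limit (Jacod and Shiryaev (2003), Theorem IX.7.3).

For $p=0$ we have $\beta(\theta)=\m_\theta(H)$. So (\ref{err}) also gives, on the original scale, $\alpha^{-1}(\HY-\IC)=\int_0^1\m_{\theta_t}(H)\cdot dX_t+N_1+o_p(1)$, as claimed in Example \ref{exconst}.

Finally, in the frozen model, optional stopping gives
$$\E\big[|\widehat H_t-H_t|^2_\Sigma\mid\F_t\big]=\E\big[\Sigma^{11}\Sigma^{22}(r^1_t+r^2_t)+2(\Sigma^{12})^2(r^1_t\wedge r^2_t)\mid\F_t\big].$$
With Lemma \ref{lln}(b), this yields the consistency of $\widehat V_p$. Its limit is positive by Theorem \ref{comp}(a). \qed

\subsection{Proof of Theorem \ref{comp}}
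By rescaling the prices, and the boundaries of direct assets, we may assume $\Sigma^{11}=\Sigma^{22}=1$. For each $k$, the increments of $Z$ over successive $k$-intervals are i.i.d.\ paths. We write $\tau_i$ for $\tau^1_i$.

\bigskip
\emph{Proof of (a).} On $[\tau_i,\tau_{i+1})$ we have $H^1_t-\varphi^1_t=X^2_t-X^2_{\tau_i}-x$, where $x$ is $\F_{\tau_i}$-measurable. Let $\Delta:=X^2_{\tau_1}$. It\^o's formula gives
$$\E\int_0^{\tau_1}(X^2_t-x)^2dt=\frac{\E\Delta^4}6-\frac{2x}3\E\Delta^3+x^2\E\Delta^2\ge\frac{\E\Delta^4}6-\frac{(\E\Delta^3)^2}{9\,\E\Delta^2}\ge\frac{\E\Delta^4}{18}.$$
This kurtosis-skewness argument is taken from Fukasawa (2010, 2011). By BDG, $\E\Delta^4\ge c\,\E\tau_1^2$. Also $|y|^2_\Sigma\ge(1-\rho^2)(y^1)^2$. So, by the renewal theorem, every bounded hedge has long-run cost at least $c(1-\rho^2)\bar\tau_1$. The same holds with $\bar\tau_2$, and Lemma \ref{approx} gives the lower bound.

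For the upper bound, let $o_I$ be the oscillation of $X^2$ on an interval $I$. Let $I$ be the $1$-interval containing $t$, and $J$ the $2$-interval containing $a^1(t)$. If $t\in J$, then $|H^1_t|\le o_J$. Otherwise $|H^1_t|\le o_I+o_J$, and $I$ starts in $J$ and ends after it. Each interval belongs to at most one such pair $(I,J)$. Hence $\int(H^1)^2dt$ is bounded by $C\sum(|I|^2+o_I^4)$, summed over the intervals of both assets. By BDG and the renewal theorem, $\m((H^1)^2)\le C(\bar\tau_1+\bar\tau_2)$. The same holds for $H^2$, and $V^*\le AV\le2\,\m(|H|^2)$.

\bigskip
\emph{Proof of (b) when $\rho=0$.} The assets are independent and the cost splits into two terms. On $[\tau_i,\tau_{i+1})$ we have $H^1_t=X^2_t-X^2_{\tau_i}+S^2_{\tau_i}$, so
$$\E\Big[\int_{\tau_i}^{\tau_{i+1}}(H^1-\varphi^1)^2dt\,\Big|\,\F_{\tau_i}\Big]=\tfrac12\E[\tau_1^2]+\E[\tau_1]\,(S^2_{\tau_i}-\varphi^1_{\tau_i})^2 .$$
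The best position is the conditional mean of $S^2_{\tau_i}$ given the observations, which is $\psi_2(\tau_i-a^2(\tau_i))$. It is bounded, and bounded hedges suffice by Lemma \ref{approx}. By independence and the renewal theorem, $\tau_i-a^2(\tau_i)$ converges in law to $A_2$. So the best constant position costs $\var\psi_2(A_2)$ more per unit time. Adding the symmetric term gives the formula.

The function $\psi_k$ is continuous and $\psi_k(0)=0$. It tends to $(d^k+u^k)/2$ at infinity, because the first Dirichlet eigenfunction of an interval is symmetric about its midpoint. It vanishes identically when $d^k=-u^k$. As $A_k$ has a positive density, $\var\psi_k(A_k)=0$ if and only if $d^k=-u^k$.

\bigskip
\emph{Proof of (b) when $\rho\ne0$.} For a level $N>-d^1$, define the events
\begin{align*}
C_i&:=\{H^2_{\tau_i}\ge N,\text{ and no observation in }(\tau_i,\tau_i+1]\},\\
C_i'&:=\{\text{no $2$-time in }(\tau_i,\tau_{i+1}]\}.
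\end{align*}
Let $\varphi^\circ$ hold $\operatorname{sign}(\rho)$ units of asset 1 on $[\tau_{i+1},\tau_{i+2})$ when $C_i\cap C'_i$ occurs, and nothing else. On this interval and this event, $H^2_{\tau_{i+1}}\ge N+d^1$ and
$$H^1_t=X^2_t-X^2_{\tau_{i+1}}+S^2_{\tau_{i+1}},\qquad H^2_t=S^1_t+H^2_{\tau_{i+1}}\mathbf 1\{t<b^2(\tau_{i+1})\}.$$
By (F1), the law of $S_{\tau_i+1}$ given $\F_{\tau_i}$ and $C_i$ dominates a fixed multiple of $e(y)\,dy$. Hence the conditional mean of $\mathbf 1_{C'_i}\,(b(\tau_{i+1})-\tau_{i+1})$ is at least some $c>0$ that does not depend on $N$. Therefore
$$\E\Big[\int_{\tau_{i+1}}^{\tau_{i+2}}(\varphi^\circ)^\top\Sigma\,(H-\m(H))\,dt\,\Big|\,\F_{\tau_i},C_i\Big]\ge c\,|\rho|\,(N+d^1)-C\ge1$$
for $N$ large. From any state it is possible that asset 2 is observed, that $X^1$ then rises by more than $N+u^1-d^1$ and reaches a $1$-time before the next $2$-time, and that a unit of time without observations follows. So, by Lemma \ref{mom}(b) and the support theorem for Brownian motion, the expected number of $i$ with $\tau_i\le t$ for which $C_i$ occurs is at least $c't$ for large $t$. The hedge $\m(H)+\varepsilon\varphi^\circ$ thus has long-run cost at most $AV-2c'\varepsilon+\varepsilon^2$. This is below $AV$ for small $\varepsilon>0$.

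\bigskip
\emph{Proof of (c).} Write $X^2=\rho X^1+(1-\rho^2)^{1/2}X^\perp$, with $X^\perp$ independent of $X^1$. Let $\xi_t$, $\xi'_t$ and $\xi^\perp_t$ be the increments of $X^1$, $X^2$ and $X^\perp$ since $a^1(t)$. Since $\E\tau_1=1$ and $\E\tau_1^2=5/3$,
$$\m(\xi^2)=\tfrac16,\qquad\m\big((\xi^\perp)^2\big)=\tfrac56,\qquad\m(\xi\xi^\perp)=0 .$$
Let $\varphi$ be the hedge of Example \ref{exliq}. We always have $|H^1-\xi'|\le\delta$. When $a^2(t)\ge a^1(t)$, we also have $H^2_t=\xi_t$ and $|\varphi^2_t-2\rho\xi'_t|\le4\delta$. In the opposite case, either $t-a^2(t)>\delta$ or $t-a^1(t)\le\delta$. This occupies a long-run fraction of time at most $Ce^{-c/\delta}+\delta$.

The tail bounds of Lemma \ref{mom}(a) hold uniformly in $\delta\le1$, so $H$ and $\varphi$ have uniformly bounded fourth moments. Also $\m(H)=0$, by the symmetry $Z\mapsto-Z$. Hence, as $\delta\to0$,
\begin{align*}
AV&\to\m\big(|(\xi',\xi)|^2_\Sigma\big)=\m(\xi^2+\xi'^2+2\rho\,\xi\xi')=1-\rho^2/3,\\
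V^*&\le\m\big(|(\xi',\xi-2\rho\xi')|^2_\Sigma\big)+o(1)=\m(\xi^2+\xi'^2-2\rho\,\xi\xi')+o(1)=1-\rho^2+o(1).
\end{align*}
This completes the proof. \qed

\end{document}
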